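# Optimal Actor-Approximation Guarantees for Single-Policy Reinforcement Learning in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained reinforcement learning method that returns one compact policy must pass its critics through an imperfect function class. If each critic can be fitted with error $\epsilon_{\rm act}$, a large mixture of policies loses $O(\epsilon_{\rm act})$, whereas the existing last-iterate guarantee for structured constrained MDPs (CMDPs) loses $\epsilon_{\rm act}^{1/3}$. We determine the true cost of compactness. For a policy that stores $k$ fitted critics per stage, the optimal worst-case error is
$$\epsilon_{\rm act}^{\,1-2^{-k}},$$
up to a logarithmic factor. A softmax actor attains this error for every function class and any number of constraints, without Slater's condition. No other way of combining $k$ stored functions improves the exponent. Thus one critic gives a square-root error, and $(1+o(1))\log_2\log(1/\epsilon_{\rm act})$ critics are necessary and sufficient for a linear error. We also give online algorithms with $\widetilde O(\epsilon^{-2})$ episodes for linear CMDPs and general function approximation. For log-linear actors, the cube-root error floor becomes linear.

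## 1 Introduction

A CMDP asks for a policy that maximises reward while keeping $I$ expected utilities above given thresholds (Altman, 1999). Lagrangian methods naturally return a mixture of the policies met during training. When each policy is a large parametric model, the mixture is expensive to store, and its individual components may be unsafe. One would like a single compact policy with the same guarantees.

Last-iterate methods pursue this goal by regularising the primal-dual dynamics (Ding et al., 2023; Müller et al., 2024). Tran et al. (2026) extended them to online exploration in structured CMDPs. Their actor is updated by fitting the action differences of a critic, with error $\epsilon_{\rm act}$. After $\widetilde O(\epsilon^{-6})$ episodes, their policy has reward gap and constraint violation
$$\widetilde O\big(\epsilon+H^{5/3}\xi^{-1/3}\epsilon_{\rm act}^{1/3}\big),$$
where $H$ is the horizon and $\xi$ is the Slater margin. More data does not reduce the second term.

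Without constraints, acting greedily on one fitted critic loses only $H\epsilon_{\rm act}$. With constraints, a mixture of such policies does equally well, but the standard constructions store $I+1$ of them, or a number polynomial in the inverse accuracy. It is therefore unclear whether the fractional power reflects the analysis or a real conflict between compactness and accuracy.

Our approach lets each fitted critic correct the fitting error of its predecessors. A logit error of size $\nu$ moves a softmax policy by only $O(\nu^2)$ in KL divergence. The constraints can then be restored by a step whose length is proportional to $\nu^2$, and the error made in fitting that step is proportional to its length. The error is therefore squared in every round. A matching construction shows that nothing faster is possible.

**Contributions.** We ask *how accurate a constrained policy can be if it stores only $k$ approximately fitted critics*.

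*First*, we give a master algorithm whose error is at most $\sqrt{2\log|\mathcal A|}\,H^{1+2^{-k}}\epsilon_{\rm act}^{1-2^{-k}}$. The bound holds for an arbitrary class, such as a neural network class. It does not depend on the number of states, the number of constraints, or a Slater margin.

*Second*, we prove that the exponent is optimal for every $k$. The lower bound allows a known model, unlimited computation, and an arbitrary map from the $k$ stored functions to action probabilities.

*Third*, we obtain online guarantees with $\widetilde O(\epsilon^{-2})$ episodes and logarithmic dependence on $I$. In linear CMDPs the algorithm makes only $O(H\log\log(H/\epsilon))$ actor fits for a fixed action set, and its error floor is linear in $\epsilon_{\rm act}$.

Appendix A discusses earlier work, and Table A compares the guarant. To our knowledge, the tradeoff in the first two contributions is new for every $k$.

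## 2 Preliminaries

For $g\in\mathbb R^{\mathcal A}$, let $\operatorname{osc}(g)=\max_a g(a)-\min_a g(a)$. For a function $f$ on $\mathcal S\times\mathcal A$, write $\operatorname{osc}f(s)=\operatorname{osc}(f(s,\cdot))$. Any two distributions on $\mathcal A$ satisfy
$$|\langle p-q,g\rangle|\le {\rm TV}(p,q)\operatorname{osc}(g).\tag{1}$$
Let $\Delta$ be the probability simplex on $\{0,\dots,I\}$, and let $L=\log|\mathcal A|$ with $|\mathcal A|\ge2$. The notation $\widetilde O$ hides polylogarithmic factors in all parameters, including $I$ and $|\mathcal A|$.

**Episodic CMDPs.** The CMDP has finite state and action spaces, horizon $H$, transition kernels $P_h$, and initial state $s_1$. The learner observes $I+1$ signals in $[0,1]$ with means $u_{j,h}(s,a)$. Signal $0$ is the reward. We write $V_j^\pi$ and $Q^\pi_{j,h}$ for the value and action value of signal $j$, and $d_h^\pi$ for the law of $s_h$. A *rule* is a map from states to action distributions.

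We assume that the problem
$$\max_\pi V_0^\pi\quad\text{s.t.}\quad V_j^\pi\ge c_j,\qquad j=1,\dots,I,$$
is feasible. Let $\pi^\star$ be a solution, put $c_0=V_0^{\pi^\star}$, and define
$${\rm Err}(\pi)=\max_{0\le j\le I}[c_j-V_j^\pi]_+ .$$
For $w\in\mathbb R_+^{I+1}$, the scalarised critics are $Q^\pi_{w,h}=\sum_jw_jQ^\pi_{j,h}$ and $Q^\star_{w,h}=\max_\pi Q^\pi_{w,h}$. We set $V^\star_{w,h}(s)=\max_aQ^\star_{w,h}(s,a)$.

**Compact actors.** Let $\mathcal G$ be a class of functions on $\mathcal S\times\mathcal A$ with oscillation at most $B$. The class $\Pi_k$ of *$k$-term actors* consists of the Markov policies
$$\pi_h(a\mid s)\propto\exp\Big(\sum_{i=1}^k\eta_{h,i}f_{h,i}(s,a)\Big),\qquad f_{h,i}\in\mathcal G,\quad\eta_{h,i}\ge0.$$
If $\mathcal G$ consists of linear functions of a feature map, these are ordinary log-linear policies for every $k$. If $\mathcal G$ consists of neural networks, the logit is a network $k$ times as wide.

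More generally, a policy *reads $k$ functions* if
$$\pi_h(\cdot\mid s)=\Psi_h\big(f_{h,1}(s,\cdot),\dots,f_{h,k}(s,\cdot)\big)$$
for some $f_{h,i}\in\mathcal G$ and an arbitrary map $\Psi_h$.

Call $Q$ *fittable* if some $f\in\mathcal G$ satisfies $\max_s\operatorname{osc}(f-Q)(s)\le\epsilon_{\rm act}$. As in Tran et al. (2026), only action differences matter. We take $\epsilon_{\rm act}\le H/2$ to be known.

**Assumption 1 (Actor approximation).** One of the following holds.

- **(a)** $Q^\pi_{\lambda,h}$ is fittable for all $\pi\in\Pi_k$, $\lambda\in\Delta$ and $h$.
- **(b)** $Q^\star_{\lambda,h}$ is fittable for all $\lambda\in\Delta$ and $h$.

Appendix B.1 compares this condition with theirs. In sample bounds, $\mathfrak h_{\mathcal G}\ge1$ bounds the log covering number of $\mathcal G$ in the seminorm $\max_s\operatorname{osc}f(s)$, at an inverse-polynomial scale fixed in the proofs. For bounded linear functions of $d_{\rm a}$ features, $\mathfrak h_{\mathcal G}=\widetilde O(d_{\rm a})$.

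## 3 Master Algorithm and Analysis

We first solve a problem with a single decision stage, and then apply the solution once per stage.

**One-stage refinement.** A *one-stage problem* consists of a state distribution $d$, a target $b\in\mathbb R^{I+1}$, and functions $Q_w(s,a)$ indexed by $w\in\mathbb R_+^{I+1}$. We require $Q_w(s,a)$ to be continuous, convex and positively homogeneous in $w$, with $\operatorname{osc}Q_\lambda\le H$ for $\lambda\in\Delta$. Both families of scalarised critics qualify. The *margin* of a rule $p$ is
$$m(p)=\min_{\lambda\in\Delta}\Big\{\mathbb E_{s\sim d}\langle p(\cdot\mid s),Q_\lambda(s,\cdot)\rangle-\langle\lambda,b\rangle\Big\}.$$

The oracle $\mathrm{ActorFit}(Q)$ returns a minimiser of $\mathbb E_d[\operatorname{osc}(f-Q)(s)^2]$ over $f\in\mathcal G$. We assume throughout that regression minimisers exist. Define
$$\rho_k(x)=\sqrt{2L}\;H^{2^{-k}}x^{1-2^{-k}}.$$

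> **Algorithm 1:** $\mathrm{Refine}(d,Q,b,k,\epsilon_0)$
>
> Set $\rho=\rho_k(\epsilon_0)$ and let $p^0$ be uniform. For $i=1,\dots,k$:
> 1. Let $w_i$ minimise, over $w\ge0$, the convex function
> $$F_i(w)=\mathbb E_d\log\sum_ap^{i-1}(a\mid s)e^{Q_w(s,a)}-\langle w,b\rangle+(1-2^{-i})\rho\|w\|_1 .$$
> 2. Write $w_i=\eta_i\lambda_i$ with $\lambda_i\in\Delta$, and set $f_i=\mathrm{ActorFit}(Q_{\lambda_i})$.
> 3. Update $p^i(a\mid s)\propto p^{i-1}(a\mid s)e^{\eta_if_i(s,a)}$.
>
> Return $p^k$.

**Proposition 1 (Refinement certificate).** Let $0<\epsilon_0\le H$. Suppose some rule has nonnegative margin, and every fit satisfies $\mathbb E_d[\operatorname{osc}(f_i-Q_{\lambda_i})^2]\le\epsilon_0^2$. Then $m(p^k)\ge-\rho_k(\epsilon_0)$, and $\eta_i\le\sqrt{2L}/\epsilon_0$ for every $i$.

Only a mean-square fit on the distribution $d$ is required.

**Master algorithm.** The master algorithm receives a *teacher* $\bar\pi$. This may be any policy, including a large mixture. The algorithm builds a $k$-term actor backward in time, so that $Q^\pi_{j,h}$ is already determined when stage $h$ is reached.

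**Assumption 2 (Policy-evaluation oracle).** Given $\bar\pi$ and $\pi_{h+1:H}$, the oracle returns $\widehat Q_0,\dots,\widehat Q_I$ with values in $[0,H]$. With probability at least $1-\delta/2$, all $H$ calls satisfy
$$\mathbb E_{s\sim d_h^{\bar\pi}}\Big[\max_{j,a}\big|\widehat Q_j(s,a)-Q^\pi_{j,h}(s,a)\big|^2\Big]\le\beta^2 .$$

> **Algorithm 2:** Compact actor from a teacher
>
> For $h=H,\dots,1$:
> 1. Obtain $\widehat Q_0,\dots,\widehat Q_I$ from the oracle, and put $\widehat Q_w=\sum_jw_j\widehat Q_j$.
> 2. Draw $n$ fresh pairs $(s_h,a_h)$ by running $\bar\pi$. Let $\widehat d$ be their empirical state distribution, and let $b_j$ be the sample mean of $\widehat Q_j(s_h,a_h)$.
> 3. Set $\pi_h=\mathrm{Refine}(\widehat d,\widehat Q,b,k,\epsilon_{\rm act}+4\beta)$.

**Theorem 1 (General bound for compact actors).** Fix $k\ge1$.

**(i)** Suppose either version of Assumption 1 holds with $\epsilon_{\rm act}>0$. Given the model, $kH$ calls to $\mathrm{ActorFit}$ produce $\pi\in\Pi_k$ with
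$${\rm Err}(\pi)\le H\rho_k(\epsilon_{\rm act})=\sqrt{2\log|\mathcal A|}\;H^{1+2^{-k}}\epsilon_{\rm act}^{1-2^{-k}}.$$

**(ii)** Suppose Assumptions 1(a) and 2 hold with $0<\beta\le H/8$. For a suitable $n=\widetilde O(k\mathfrak h_{\mathcal G}H^2/\beta^2)$, with probability at least $1-\delta$, Algorithm 2 returns $\pi\in\Pi_k$ with
$$\max_j\big(V_j^{\bar\pi}-V_j^\pi\big)\le H\rho_k(\epsilon_{\rm act}+4\beta)+5H\beta .$$

For $k=1,2,3$ the exponents are $1/2$, $3/4$ and $7/8$. Since $\rho_k(x)=\sqrt{2L}\,x\,(H/x)^{2^{-k}}$,
$$2^k\ge\log_2(H/x)\quad\Longrightarrow\quad\rho_k(x)\le3\sqrt L\,x.\tag{2}$$
A doubly logarithmic number of terms therefore gives a linear error floor.

## 4 Single-Policy Guarantees for Linear CMDPs

We now construct the teacher and the evaluation oracle from online interaction.

**Assumption 3 (Linear CMDP).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^{d_{\rm c}}$ with $\|\phi\|_2\le1$ such that $P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ and $u_{j,h}=\langle\phi,\upsilon_{j,h}\rangle$. Moreover, $\|\upsilon_{j,h}\|_2\le\sqrt{d_{\rm c}}$ and $\|\sum_sV(s)\mu_h(s)\|_2\le\sqrt{d_{\rm c}}\|V\|_\infty$ for every $V$.

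The teacher is the mixture produced by optimistic value iteration against exponential weights on the signals. The oracle runs ridge regression on rollouts that start from the teacher's states. The class $\mathcal G$ need not be related to $\phi$.

**Theorem 2 (Linear-CMDP guarantee).** Fix $\epsilon,\delta\in(0,1)$. Set $\beta=\epsilon/(40H\sqrt L)$ and $k=\lceil\log_2\log_2(H/\beta)\rceil$. Under Assumptions 1(a) and 3, the algorithm of Appendix D uses
$$\widetilde O\left(\frac{(d_{\rm c}^3+\mathfrak h_{\mathcal G})H^5}{\epsilon^2}\right)$$
episodes. With probability at least $1-\delta$, it returns $\pi\in\Pi_k$ with
$${\rm Err}(\pi)\le\epsilon+3\sqrt{\log|\mathcal A|}\,H\epsilon_{\rm act}.$$
It makes $kH$ calls to $\mathrm{ActorFit}$ and solves $kH$ smooth convex programs in $I+1$ variables. Its remaining work is polynomial and independent of $|\mathcal S|$.

For a linear class, $\mathrm{ActorFit}$ is also a convex program, and the output is one log-linear policy. If the actor uses the features $\phi$ with parameter norm up to $2H\sqrt{d_{\rm c}}$, then $\epsilon_{\rm act}=0$.

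The order $H\epsilon_{\rm act}$ cannot be improved, even without constraints. Take one state, two actions with rewards $0$ and $\epsilon_{\rm act}\le 1$, and $\mathcal G=\{0\}$. Every actor is uniform and loses $H\epsilon_{\rm act}/2$.

## 5 General Function Approximation

**Assumption 4 (Value closeness).** Known classes $\mathcal F_h$ of functions with values in $[0,H+1-h]$ satisfy $u_{j,h}+P_hV\in\mathcal F_h$ for every $j$ and every $V:\mathcal S\to[0,H-h]$.

Let $d_{\rm E}\ge1$ bound their eluder dimensions (Russo and Van Roy, 2013), and let $\mathfrak h_{\mathcal F}$ bound their sup-norm log covering numbers. Appendix E gives the scales.

Theorem 1 shows that a small policy class contains a good constrained policy. The size of this class does not depend on $I$, so it can be searched optimistically.

**Theorem 3 (General single-policy guarantee).** Fix $k\ge1$ and $\epsilon,\delta\in(0,1)$. Suppose Assumption 4 and either version of Assumption 1 hold, with $\epsilon_{\rm act}>0$. The algorithm of Appendix E uses
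$$\widetilde O\left(\frac{d_{\rm E}(\mathfrak h_{\mathcal F}+k\mathfrak h_{\mathcal G})H^4}{\epsilon^2}\right)$$
episodes. With probability at least $1-\delta$, it returns $\pi\in\Pi_k$ with ${\rm Err}(\pi)\le\epsilon+H\rho_k(\epsilon_{\rm act})$.

If each signal has its own critic class, the episode bound gains a factor $(I+1)^2$. This algorithm is not computationally efficient.

## 6 Matching Lower Bound

**Theorem 4 (The exponent is optimal).** There is a universal constant $c>0$ with the following property. For every $k\ge1$ and $\epsilon_{\rm act}\in(0,1]$, there are a finite CMDP and a finite class $\mathcal G$ such that:

1. $H=2$, $|\mathcal A|=3$, $I\le4(5k/\epsilon_{\rm act})^k$, and Slater's condition holds with margin $1/2$.
2. Both versions of Assumption 1 hold.
3. Every policy that reads $k$ functions satisfies
$${\rm Err}(\pi)\ge\frac{c\,\epsilon_{\rm act}^{1-2^{-k}}}{k^{3/2}\sqrt{\log(2k/\epsilon_{\rm act})}}.$$

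The theorem covers softmax actors with signed coefficients, mixtures of $k$ actors, and any further network applied to the $k$ stored functions.

In the construction, signals are indexed by words. Each member of $\mathcal G$ has a letter $g$. It ignores the words containing $g$, and leaks a little of each remaining word $\omega$ into the longer word $\omega g$. Cancelling a leak requires a member with a new letter, which creates another leak. A policy with $k$ members runs out of letters.

**Corollary 1 (Number of stored critics).** Fix $H=2$ and $|\mathcal A|=3$, and let $C\ge7$ be a constant. As $\epsilon_{\rm act}\to0$, the least $k$ that guarantees error $C\epsilon_{\rm act}$ on every instance of Assumption 1 is $(1+o(1))\log_2\log(1/\epsilon_{\rm act})$.

*Proof.* Sufficiency follows from Theorem 1(i) and (2). Conversely, suppose $k\le\log_2\log(1/\epsilon_{\rm act})$ suffices. Theorem 4 gives $2^{-k}\log(1/\epsilon_{\rm act})=O(\log\log(1/\epsilon_{\rm act}))$. Taking logarithms proves the claim. ∎

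## 7 Conclusion

Compactness has a real approximation cost in CMDPs, but the cost vanishes doubly exponentially in the number of stored critics. Log-linear actors absorb any number of terms and therefore admit a linear floor.

Our guarantees concern the returned policy, and do not cover the policies played during exploration. The lower bound fixes the horizon and lets the number of constraints grow. The exact tradeoff for fixed $I$ and $k\ge2$ remains open, as does the best joint dependence on $H$ and $|\mathcal A|$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- E. Altman. *Constrained Markov Decision Processes*. 1999.
- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. NeurIPS, 2003.
- D. Brillinger. A generalized linear model with "Gaussian" regressor variables. 1982.
- D. Ding, C.-Y. Wei, K. Zhang, A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. NeurIPS, 2023.
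- M. Dudík, S. Phillips, R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. JMLR, 2007.
- A. Ghosh, X. Zhou, N. Shroff. Provably efficient model-free constrained RL with linear function approximation. NeurIPS, 2022.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension. NeurIPS, 2021.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. NeurIPS, 2025.
- M. Q. Lin et al. Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595, 2026.
- M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026a.
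- M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Last-iterate convergence for constrained MDPs: from dual descent to primal-dual. arXiv:2610.39524, 2026b.
- S. Miryoosefi et al. Reinforcement learning with convex constraints. NeurIPS, 2019.
- W. U. Mondal, V. Aggarwal. Last-iterate convergence of general parameterized policies in constrained MDPs. Preprint, 2024.
- A. Moulin, G. Neu, L. Viano. Inverse Q-learning done right: offline imitation learning in $Q^\pi$-realizable MDPs. 2025.
- A. Müller et al. Truly no-regret learning in constrained MDPs. ICML, 2024.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- *Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility*. arXiv:2612.37497, 2026.
- U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.
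- N. P. Tran et al. Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv:2609.32933, 2026.
- M. Warmuth, J. Liao, G. Rätsch. Totally corrective boosting algorithms that maximize the margin. ICML, 2006.
- Q. Zuo, Z. Wang, F. He. FlexDOME. arXiv:2602.10917, 2026.

## Appendix A: Related Works

**Table A.** Online guarantees for a single compact actor. Horizon, dimension and logarithmic factors are omitted. The actor assumptions are compared in Appendix B.1.

| | Actor | Episodes | Error floor | Needs Slater |
|---|---|---|---|---|
| Tran et al. (2026), off-policy | log-linear | $I^4\epsilon^{-6}$ | $\epsilon_{\rm act}^{1/3}$ | yes |
| Theorem 2 | log-linear, or $O(\log\log\frac1\epsilon)$ terms of any class | $\epsilon^{-2}$ | $\epsilon_{\rm act}$ | no |
| Theorem 3 | $k$ terms of any class | $k\epsilon^{-2}$ | $\epsilon_{\rm act}^{1-2^{-k}}$ | no |
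| Theorem 4 (lower bound) | any map of $k$ functions | unlimited | $\epsilon_{\rm act}^{1-2^{-k}}$ | — |

**Last-iterate convergence.** Ding et al. (2023), Mondal and Aggarwal (2024), and Lu et al. (2026a) analyse parametric actors. Their guarantees also involve fractional powers of an approximation error. Lu et al. (2026b) study further dual and primal-dual schemes. Müller et al. (2024) and Zuo et al. (2026) handle exploration in tabular CMDPs, where no actor error arises. The actor-fitting step of Tran et al. (2026) builds on Lin et al. (2026).

**Online linear CMDPs.** Square-root regret is known for averaged criteria (Ghosh et al., 2022). With one constraint, it is also known for stronger criteria (Kitamura et al., 2025; arXiv:2612.37497). These methods do not restrict the policy to a given, misspecified class. The $\epsilon^{-2}$ rate in our theorems uses standard exploration tools. What is new is attaining it together with the optimal approximation error.

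**Sources of the techniques.** Our teacher uses the game-theoretic reduction of Syed and Schapire (2007) and Miryoosefi et al. (2019). The backward pass follows Bagnell et al. (2003). Moulin et al. (2025) imitate a teacher with a softmax of accumulated critics, using polynomially many updates.

The first step of Algorithm 1 is an $\ell_1$-regularised maximum-entropy projection (Dudík et al., 2007), related to totally corrective boosting (Warmuth et al., 2006). The Gaussian identity in the lower bound goes back at least to Brillinger (1982). Exponents involving $2^{-k}$ also occur, for different reasons, in batched bandits (Perchet et al., 2016).

## Appendix B: Discussion of the Improvement

### B.1 The actor assumption

Tran et al. (2026) assume that the actor can fit the estimated, regularised critics along their algorithm's own trajectory. Assumption 1 concerns true, unregularised critics, for all normalised multipliers. Neither condition formally implies the other. Ours depends only on the CMDP and the class, which makes an algorithm-independent lower bound meaningful. It also does not ask the actor to represent exploration bonuses.

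### B.2 Where the cube root comes from

Their analysis measures KL divergence from a fixed saddle point. A fit with step size $\eta$ can increase that divergence by $\eta\epsilon_{\rm act}$. At regularisation level $\tau$, this gives error of order $\tau+\sqrt{\epsilon_{\rm act}/\tau}$, whose minimum is of order $\epsilon_{\rm act}^{1/3}$.

We instead move the comparator to the latest ideal update. Relative to that comparator, the same fit costs only $(\eta\epsilon_{\rm act})^2/8$.

### B.3 One constraint already forces a square root

Let $\tau=\sqrt{\epsilon_{\rm act}}\le1$. Consider one decision at a state $z=(z_0,z_1)$ drawn uniformly from the unit circle, with $a\in\{\pm1\}$. The reward is $\frac12+\frac a4(\tau z_0-z_1)$. The utility is $\frac12+\frac a4z_1$, with threshold $\frac12$. Every scalarisation is fittable by
$$\mathcal G=\{\tfrac a4\langle y,z\rangle:\ |y_0|\le\tau,\ \tau^2\le|y_1|\le1\}.$$

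If a policy reads one member $y$, reflection symmetry makes $x=\mathbb E[az]$ parallel to $y$. Hence $|x_1|\ge\tau|x_0|$. The policy $a=\operatorname{sign}z_0$ is feasible, so error at most $e$ implies
$$x_1\ge-4e,\qquad\tau(\mathbb E|z_0|-x_0)+x_1\le4e.$$
Since $x_0\le\mathbb E|z_0|$, we get $|x_1|\le4e$, and then $\tau\mathbb E|z_0|\le12e$. Thus $e\ge\sqrt{\epsilon_{\rm act}}/20$.

## Appendix C: Proofs for Section 3

### C.1 The refinement certificate

If $p(a)\propto q(a)e^{g(a)}$, Hoeffding's lemma and Pinsker's inequality give
$${\rm KL}(q\|p)=\log\mathbb E_qe^{g-\mathbb E_qg}\le\frac{\operatorname{osc}(g)^2}8,\qquad{\rm TV}(p,q)\le\frac{\operatorname{osc}(g)}4.\tag{3}$$

*Proof of Proposition 1.* Write $D(q\|p)=\mathbb E_d{\rm KL}(q(\cdot\mid s)\|p(\cdot\mid s))$. Define
$$\theta_i=(1-2^{-i})\rho,\qquad\kappa_0=L,\qquad\kappa_i=\frac{4^i\epsilon_0^2\kappa_{i-1}^2}{8\rho^2}.$$
We show by induction that there are rules $q^i$ with
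$$m(q^i)\ge-\theta_i,\qquad D(q^i\|p^i)\le\kappa_i.\tag{4}$$
For $i=0$, take any rule with nonnegative margin. Now assume (4) for $i-1$.

*The step is short.* The Gibbs variational inequality gives
$$\log\sum_ap^{i-1}e^{Q_w}\ge\langle q^{i-1},Q_w\rangle-{\rm KL}(q^{i-1}\|p^{i-1})$$
at each state. By homogeneity, $\mathbb E_d\langle q^{i-1},Q_w\rangle-\langle w,b\rangle\ge-\theta_{i-1}\|w\|_1$. Therefore
$$F_i(w)\ge2^{-i}\rho\|w\|_1-\kappa_{i-1}.$$
Since $F_i$ is continuous and $F_i(0)=0$, a minimiser exists and satisfies
$$\eta_i=\|w_i\|_1\le2^i\kappa_{i-1}/\rho.\tag{5}$$

*The ideal update restores the margin.* Let $q^i\propto p^{i-1}e^{Q_{w_i}}$. Convexity and homogeneity give $Q_{w_i+t\lambda}\le Q_{w_i}+tQ_\lambda$ for $\lambda\in\Delta$ and $t>0$. Hence
$$0\le F_i(w_i+t\lambda)-F_i(w_i)\le\mathbb E_d\log\sum_aq^i(a\mid s)e^{tQ_\lambda(s,a)}-t\langle\lambda,b\rangle+t\theta_i .$$
Dividing by $t$ and letting $t\downarrow0$ yields $m(q^i)\ge-\theta_i$.

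*The fit has a second-order cost.* We have $p^i\propto q^ie^{\eta_i(f_i-Q_{\lambda_i})}$. By (3) and (5),
$$D(q^i\|p^i)\le\eta_i^2\epsilon_0^2/8\le\kappa_i .$$
This proves (4).

*Solving the recursion.* Put $x_i=2\cdot4^i\kappa_i\epsilon_0^2/\rho^2$. Then $x_i=x_{i-1}^2$ and $x_0=(\epsilon_0/H)^{2^{1-k}}\le1$. Thus $x_k=(\epsilon_0/H)^2$, which means $\kappa_k=\rho^2/(2\cdot4^kH^2)$. By (1), Pinsker's inequality and Jensen's inequality,
$$m(p^k)\ge m(q^k)-H\sqrt{\kappa_k/2}\ge-(1-2^{-k})\rho-2^{-k-1}\rho\ge-\rho .$$

Finally, $x_{i-1}\le x_0$ gives $\kappa_{i-1}\le4^{1-i}L$. Since $\rho\ge\sqrt{2L}\,\epsilon_0$, (5) gives $\eta_i\le2L/\rho\le\sqrt{2L}/\epsilon_0$. ∎

### C.2 From one stage to a policy

For any policy $\bar\pi$ and any Markov policy $\pi$, the performance-difference identity (Kakade and Langford, 2002) states
$$V_j^{\bar\pi}-V_j^\pi=\sum_{h=1}^H\mathbb E^{\bar\pi}\Big[Q^\pi_{j,h}(s_h,a_h)-\langle\pi_h(\cdot\mid s_h),Q^\pi_{j,h}(s_h,\cdot)\rangle\Big].\tag{6}$$

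*Proof of Theorem 1(i).* Take $\epsilon_0=\epsilon_{\rm act}$ and $\rho=\rho_k(\epsilon_{\rm act})$.

*Version (a).* For $h=H,\dots,1$, apply Algorithm 1 with
$$d=d_h^{\pi^\star},\qquad Q_w=Q^\pi_{w,h},\qquad b_j=\mathbb E^{\pi^\star}Q^\pi_{j,h}(s_h,a_h).$$
The conditional law of $a_h$ given $s_h$ under $\pi^\star$ has margin zero. Proposition 1 therefore bounds every summand of (6) by $\rho$.

*Version (b).* Proceed forward. Given $\pi_{1:h-1}$, let $m_h$ be the margin of the one-stage problem with $d=d_h^\pi$, $Q_w=Q^\star_{w,h}$, and target
$$b_j^{(h)}=c_j-\mathbb E^\pi\sum_{t<h}u_{j,t}(s_t,a_t)-(h-1)\rho .$$
The expression defining the margin is linear in the rule and convex in $\lambda$. The minimax theorem gives
$$\max_pm_h(p)=\min_{\lambda\in\Delta}\big\{\mathbb E_{d_h^\pi}V^\star_{\lambda,h}-\langle\lambda,b^{(h)}\rangle\big\}.$$

For $h=1$, the right side is nonnegative because $V^\star_{\lambda,1}(s_1)\ge\sum_j\lambda_jV_j^{\pi^\star}\ge\langle\lambda,c\rangle$. For $h>1$, the Bellman optimality equation shows that it equals $m_{h-1}(\pi_{h-1})+\rho$.

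By induction, Proposition 1 applies at every stage and returns $\pi_h$ with $m_h(\pi_h)\ge-\rho$. At the last stage,
$$m_H(\pi_H)=\min_j(V_j^\pi-c_j)+(H-1)\rho .$$
Hence ${\rm Err}(\pi)\le H\rho$. ∎

### C.3 Sampling

**Lemma 1 (Covering the rules).** For $t>0$, the $k$-term rules with coefficients in $[0,\bar\eta]$ have a $t$-net in the metric $\max_s{\rm TV}$. The net consists of $k$-term rules and has logarithmic size $\widetilde O(k\mathfrak h_{\mathcal G})$, where $\mathfrak h_{\mathcal G}$ is evaluated at scale $\nu=2t/(k\bar\eta)$.

*Proof.* Replace each function by a point of an internal $\nu$-net of $\mathcal G$. Round each coefficient down to a multiple of $\bar\eta\nu/B$. The change in the logit has oscillation at most $2k\bar\eta\nu=4t$. Now apply (3). ∎

*Proof of Theorem 1(ii).* Fix a stage and condition on a successful oracle output. Let
$$e(s)=\max_{j,a}|\widehat Q_j(s,a)-Q^\pi_{j,h}(s,a)|\le H,$$
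and let $\widehat{\mathbb E}$ denote the mean over the $n$ fresh pairs. For the stated $n$, the following two events hold jointly with probability at least $1-\delta/(2H)$.

First, $\widehat{\mathbb E}e^2\le4\beta^2$. This follows from a multiplicative Chernoff bound.

Second, for every $j$ and every $k$-term rule $p$ with coefficients at most $\sqrt{2L}/\beta$, the empirical and true means of
$$\widehat Q_j(s,a)-\langle p(\cdot\mid s),\widehat Q_j(s,\cdot)\rangle\tag{7}$$
differ by at most $3\beta$. This follows from Hoeffding's inequality on the net of Lemma 1 with $t=\beta/H$, together with (1).

By Assumption 1(a), for each $\lambda$ some $f\in\mathcal G$ satisfies $\operatorname{osc}(f-\widehat Q_\lambda)(s)\le\epsilon_{\rm act}+2e(s)$. Every fit therefore has empirical root-mean-square error at most $\epsilon_0=\epsilon_{\rm act}+4\beta\le H$. The empirical conditional law of the actions has margin zero.

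Proposition 1 now bounds the empirical mean of (7) at $p=\pi_h$ by $\rho_k(\epsilon_0)$. Passing to the true mean costs $3\beta$. Replacing $\widehat Q_j$ by $Q^\pi_{j,h}$ costs $2\mathbb Ee\le2\beta$. Summing in (6) and taking a union bound over stages completes the proof. ∎

## Appendix D: Proofs for Section 4

Write $d=d_{\rm c}$. Each regression uses the matrix $\Sigma=\mathrm{Id}+\sum\phi\phi^\top$ of its past inputs. We use three standard facts. Their failure probabilities enter only logarithmically.

- **(L1)** Suppose adaptively collected responses in $[0,H]$ have conditional mean $\langle\phi,\theta\rangle$ with $\|\theta\|_2\le2H\sqrt d$. Then ridge regression has pointwise error $\widetilde O(H\sqrt d)\|\phi\|_{\Sigma^{-1}}$ (Abbasi-Yadkori et al., 2011, Theorem 2).
- **(L2)** In a linear MDP run for $T$ episodes, there is $\alpha=\widetilde O(dH)$ such that ridge regression of $u_{j,h}+V(s_{h+1})$ has pointwise error at most $\alpha\|\phi\|_{\Sigma^{-1}}$. This holds simultaneously for all episodes, stages, signals, and functions
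$$V=\max_a\operatorname{clip}_{[0,H]}(\langle\phi,\theta\rangle+\alpha\|\phi\|_M)$$
with $\|\theta\|_2\le2HT$ and $0\preceq M\preceq\mathrm{Id}$. See Jin et al. (2020, Lemmas B.3, B.4, D.4 and D.6), with a union bound over $j$.
- **(L3)** Any $T$ inputs satisfy $\sum_t\|\phi_t\|^2_{\Sigma_t^{-1}}\le2d\log(1+T)$, where $\Sigma_t$ uses the inputs before $t$ (Abbasi-Yadkori et al., 2011, Lemma 11).

### D.1 The teacher

Put $\varsigma=\epsilon/6$. For a guess $b_0\in[0,H]$, let $b=(b_0,c_1,\dots,c_I)$, where we may take the thresholds in $[0,H]$. Run $T$ episodes as follows.

Let $G^t\in[0,H]^{I+1}$ be the observed return vector of episode $t$. Choose $\lambda_t\in\Delta$ by exponential weights on the earlier loss vectors $G^{t'}-b$. Compute backward
$$Q_h^t=\operatorname{clip}_{[0,H]}\big(\langle\phi,\widehat\theta_h^t\rangle+\alpha\|\phi\|_{\Sigma_{t,h}^{-1}}\big),$$
where $\widehat\theta_h^t$ regresses the $\lambda_t$-weighted signals plus $\max_aQ^t_{h+1}(s_{h+1},a)$ on earlier episodes. Play the greedy policy $\pi^t$.

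Ridge regression is linear in its responses, so (L2) holds for every convex combination of signals. Backward induction gives $Q_h^t\ge Q^\star_{\lambda_t,h}$, and telescoping gives
$$V^\star_{\lambda_t,1}(s_1)-\sum_j\lambda_{t,j}V_j^{\pi^t}\le2\alpha\sum_h\mathbb E^{\pi^t}\|\phi(s_h,a_h)\|_{\Sigma_{t,h}^{-1}}.$$
Sum over $t$, and apply (L3), Cauchy–Schwarz and Azuma's inequality. Exponential weights has regret $\widetilde O(H\sqrt T)$, so
$$\min_j\sum_t(G_j^t-b_j)\ge\sum_t\big(V^\star_{\lambda_t,1}(s_1)-\langle\lambda_t,b\rangle\big)-\widetilde O\big(\sqrt{d^3H^4T}\big).$$
If $b_0\le c_0$, every summand on the right is nonnegative.

Accept the guess if $T^{-1}\sum_tG_j^t\ge b_j-\varsigma$ for all $j$. For a suitable $T=\widetilde O(d^3H^4/\varsigma^2)$, each guess $b_0\le c_0$ is accepted with high probability. By Azuma's inequality, the uniform mixture of an accepted run has values at least $b_j-2\varsigma$.

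Start with the guess $0$ and bisect $[0,H]$. After $O(\log(H/\varsigma))$ runs, we have an accepted guess $b_0\ge c_0-\varsigma$. Its mixture $\bar\pi$ satisfies ${\rm Err}(\bar\pi)\le3\varsigma=\epsilon/2$.

### D.2 The policy-evaluation oracle

Fix $h$ and $\pi_{h+1:H}$. In each of $N$ episodes:

1. Follow $\bar\pi$ until $s_h$.
2. Take an action maximising $\|\phi(s_h,a)\|_{\Sigma_t^{-1}}$.
3. Follow $\pi_{h+1:H}$.

Regress each signal's return from stage $h$ on $\phi$, and clip the estimate to $[0,H]$. Since $Q^\pi_{j,h}$ is linear in $\phi$, (L1) applies to each signal.

Let $X_t(s)=\max_a\|\phi(s,a)\|^2_{\Sigma_t^{-1}}\in[0,1]$. This function is predictable and nonincreasing in $t$. The multiplicative martingale Chernoff bound and (L3) give, with high probability,
$$N\,\mathbb E_{d_h^{\bar\pi}}X_{N+1}\le\sum_t\mathbb E_{d_h^{\bar\pi}}X_t\le2\sum_tX_t(s_h^t)+\widetilde O(1)=\widetilde O(d).$$
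Thus Assumption 2 holds with $N=\widetilde O(d^2H^2/\beta^2)$.

### D.3 The final rate

*Proof of Theorem 2.* Run Algorithm 2 with this teacher and oracle, splitting the failure probability between them. By Theorem 1(ii) and (2),
$${\rm Err}(\pi)\le\frac\epsilon2+3\sqrt LH(\epsilon_{\rm act}+4\beta)+5H\beta\le\epsilon+3\sqrt LH\epsilon_{\rm act}.$$
The number of episodes is $\widetilde O(T)+H(N+n)$, which has the stated order. The first step of Algorithm 1 is a smooth program because $\widehat Q_w$ is linear in $w$. ∎

## Appendix E: Proofs for Section 5

We use two bounds in the form proved in the general-function appendix of Tran et al. (2026), following Russo and Van Roy (2013). Each holds with probability at least $1-\delta'$. Let $\|\cdot\|^2_{t,h}$ be the sum of squares over the stage-$h$ inputs before episode $t$. Let $\mathcal N$ denote a sup-norm covering number.

- **(G1)** Fix $j$, $h$, and a class $\mathcal V$ of functions $\mathcal S\to[0,H-h]$. For all $t\le T$ and $V\in\mathcal V$, the least-squares estimate $\widehat F^t_{j,h}[V]\in\mathcal F_h$ satisfies
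$$\|\widehat F^t_{j,h}[V]-u_{j,h}-P_hV\|_{t,h}^2\le CH^2\log\frac{T\mathcal N(\nu,\mathcal F_h)\mathcal N(\nu,\mathcal V)}{\delta'}+CTH\nu .$$
- **(G2)** Let $W_{t,h}(x)=\sup\{|F(x)-F'(x)|:F,F'\in\mathcal F_h,\ \|F-F'\|^2_{t,h}\le4\alpha\}$. If $d_{\rm E}$ bounds the eluder dimension at scale $r$, then
$$\sum_{t\le T}\mathbb E^{\pi^t}W_{t,h}(s_h,a_h)\le C\Big(Tr+Hd_{\rm E}+\sqrt{\alpha d_{\rm E}T}+H\sqrt{T\log(1/\delta')}\Big).$$

*Proof of Theorem 3.* Put $\varsigma=\epsilon/5$, $r=\varsigma/(C'H)$ for a large constant $C'$, and $\nu=r^2/(Hd_{\rm E})$. Evaluate $d_{\rm E}$ at $r$ and $\mathfrak h_{\mathcal F}$ at $\nu$.

*A finite comparator class.* Let $\mathcal P$ be the net of Lemma 1 with $\bar\eta=\sqrt{2L}/\epsilon_{\rm act}$ and $t=\varsigma/H^2$. By Theorem 1(i), the coefficient bound in Proposition 1, and (6), some $\pi^\circ\in\mathcal P^H$ has error at most
$$e_k:=H\rho_k(\epsilon_{\rm act})+\varsigma .$$

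*Optimistic evaluation.* Apply (G1) to the functions $s\mapsto\langle p(\cdot\mid s),F(s,\cdot)\rangle$ with $p\in\mathcal P$ and $F\in\mathcal F_{h+1}$. A union bound over $j$ and $h$ gives a common radius
$$\alpha=\widetilde O\big(H^2(\mathfrak h_{\mathcal F}+k\mathfrak h_{\mathcal G})\big)+CTH\nu .$$

We use a version space as in Jin et al. (2021). For $\pi\in\mathcal P^H$ and $F_h\in\mathcal F_h$, put $V_h=\langle\pi_h,F_h\rangle$ and $V_{H+1}=0$. Call $(F_h)_h$ *plausible* for $(\pi,j)$ if $\|F_h-\widehat F^t_{j,h}[V_{h+1}]\|^2_{t,h}\le\alpha$ for all $h$. Let $\overline V_j^t(\pi)$ be the supremum of $V_1(s_1)$ over plausible sequences.

The true action values are plausible. For any plausible sequence, $F_h$ and $u_{j,h}+P_hV_{h+1}$ lie in $\mathcal F_h$ and have squared empirical distance at most $4\alpha$. Telescoping gives
$$0\le\overline V_j^t(\pi)-V_j^\pi\le\sum_h\mathbb E^\pi W_{t,h}(s_h,a_h)=:W_t(\pi).$$

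*Exploration.* Play the policy $\pi^t\in\mathcal P^H$ that maximises $\overline V_0^t$ subject to $\overline V_j^t\ge c_j-e_k$ for $j\ge1$. The comparator $\pi^\circ$ is eligible, so ${\rm Err}(\pi^t)\le e_k+W_t(\pi^t)$.

For the stated number $T$ of episodes, (G2) gives $\sum_tW_t(\pi^t)\le T\varsigma$. At least half of the iterates therefore have error at most $e_k+2\varsigma$.

*Selection.* Sample $O(\log(2/\delta))$ iterates, and estimate all their values to accuracy $\varsigma$ by fresh rollouts. Among those with estimated violation at most $e_k+3\varsigma$, return one with the largest estimated reward. With high probability, its error is at most $e_k+4\varsigma=H\rho_k(\epsilon_{\rm act})+\epsilon$.

If the signals have separate classes, sum their widths in the definition of $W_t$. Dividing $r$ by $I+1$ and multiplying $T$ by $(I+1)^2$ gives the same conclusion. ∎

## Appendix F: Proof of Theorem 4

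### F.1 The instance

**Parameters.** Set
$$\gamma=\frac{\epsilon_{\rm act}}4,\qquad n=\Big\lceil\frac k\gamma\Big\rceil,\qquad\sigma_l=\Big(\frac\gamma{2k}\Big)^{1-2^{l-k}}\quad(0\le l\le k).$$
Then $0<\sigma_l\le1$, and
$$\sigma_{l-1}^2=\frac{\gamma}{2k}\,\sigma_l\qquad(1\le l\le k).\tag{8}$$
Let $\Omega$ be the set of words of length at most $k$ over $\{1,\dots,n\}$, including the empty word $\varnothing$. It has size $N\le2n^k$.

Let $z$ be a standard Gaussian vector in $\mathbb R^\Omega$, and put $R=\sqrt{2\log(512N/\sigma_0^2)}$. Let $\mathcal E=\{\|z\|_\infty\le R\}$ and $\bar z=z\mathbf 1_{\mathcal E}/R$. The Gaussian tail bound gives $\Pr(\mathcal E^c)\le\sigma_0^2/256$. By Cauchy–Schwarz,
$$\mathbb E\big[|z_\omega|\mathbf 1_{\mathcal E^c}\big]\le\sigma_0/16\qquad(\omega\in\Omega).\tag{9}$$

**Signals.** There is one reward and, for every nonempty word $\omega$, a pair of constraints $(\omega,+)$ and $(\omega,-)$. Thus $I\le4n^k\le4(5k/\epsilon_{\rm act})^k$. For $\lambda\in\Delta$, define
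$$\alpha_\varnothing(\lambda)=\lambda_0,\qquad\alpha_\omega(\lambda)=\lambda_{\omega,+}-\lambda_{\omega,-}.$$
These coefficients satisfy $\|\alpha(\lambda)\|_1\le1$.

**Perturbed vectors.** Each word contains at most $k$ letters. By averaging over the $n$ letters, there is a letter $g=g(\lambda)$ with
$$\sum_{\omega\ni g}|\alpha_\omega(\lambda)|\le k/n\le\gamma .$$
Let $\mathbf e_\omega$ denote a coordinate vector, with $\mathbf e_{\omega g}=0$ when $|\omega|=k$. Define
$$y(\lambda)=\sum_{\omega\not\ni g}\alpha_\omega(\lambda)\big(\sigma_{|\omega|}\mathbf e_\omega+\gamma\,\mathbf e_{\omega g}\big).\tag{10}$$
The omitted words and the added terms each contribute at most $\gamma$ in $\ell_1$ norm. Hence
$$\Big\|y(\lambda)-\sum_\omega\sigma_{|\omega|}\alpha_\omega(\lambda)\mathbf e_\omega\Big\|_1\le2\gamma.\tag{11}$$

**States.** Let $\Lambda\subset\Delta$ be a finite $\gamma$-net in $\ell_1$. For $\lambda\in\Lambda$, let $\ell_\lambda$ be $\langle y(\lambda),\bar z\rangle$ rounded to the nearest multiple of $\gamma$. The state is
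$$s=\big(\operatorname{sign}z_\varnothing,(\ell_\lambda)_{\lambda\in\Lambda}\big).$$
It takes finitely many values, and we keep those with positive probability. Put $\zeta(s)=\mathbb E[\bar z\mid s]\in[-1,1]^\Omega$.

At stage 1, all signals are zero and every action draws the next state from this distribution. At stage 2, the actions $a\in\{\pm1\}$ give
$$u_0(s,a)=\frac{1+a\sigma_0\zeta_\varnothing(s)}2,\qquad u_{\omega,\pm}(s,a)=\frac{1\pm a\sigma_{|\omega|}\zeta_\omega(s)}2 .$$
A third action, $a=0$, gives reward zero and all utilities one. Every threshold is $1/2$, so this action has Slater margin $1/2$.

**The class.** Let $\mathcal G$ contain the zero function and, for each $\lambda\in\Lambda$, the function
$$f_\lambda(s,\pm1)=\frac{1\pm\ell_\lambda}2,\qquad f_\lambda(s,0)=1-\lambda_0 .$$

At stage 1, every critic is constant in the action, so the zero function fits it exactly. At stage 2, the critic $Q_\lambda$ does not depend on the policy.

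For $\lambda\in\Lambda$, conditioning on $s$ gives $|\ell_\lambda-\langle y(\lambda),\zeta(s)\rangle|\le\gamma/2$. With (11), this gives $\operatorname{osc}(f_\lambda-Q_\lambda)\le5\gamma/2$. Also, $\operatorname{osc}(Q_\lambda-Q_{\lambda'})\le\|\lambda-\lambda'\|_1$. Every scalarised critic is therefore fitted to within $4\gamma=\epsilon_{\rm act}$. This proves claims 1 and 2.

### F.2 No $k$ vectors cancel all the leaks

**Lemma 2.** For any $\lambda^1,\dots,\lambda^k\in\Delta$, no vector $x\in\operatorname{span}\{y(\lambda^1),\dots,y(\lambda^k)\}$ satisfies
$$x_\varnothing\ge\frac12\qquad\text{and}\qquad|x_\omega|\le\frac{\sigma_0}{2\sigma_{|\omega|}}\quad\text{for all }\omega\ne\varnothing.\tag{12}$$

*Proof.* Suppose $x=\sum_it_iy(\lambda^i)$ satisfies (12). Let $\Gamma=\{g(\lambda^i):i\le k\}$, a set of at most $k$ letters. For $g\in\Gamma$, define
$$M_\omega^g=\mathbf 1\{g\notin\omega\}\sum_{i:\,g(\lambda^i)=g}t_i\alpha_\omega(\lambda^i),\qquad M_\omega=\sum_{g\in\Gamma}M_\omega^g .$$
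By (10), for $|\omega|<k$ and $g\in\Gamma$,
$$x_\varnothing=\sigma_0M_\varnothing,\qquad x_{\omega g}=\sigma_{|\omega|+1}M_{\omega g}+\gamma M_\omega^g.\tag{13}$$

We claim that for each $l\le k$ there is a word $\omega_l$ of $l$ distinct letters from $\Gamma$ with
$$|M_{\omega_l}|\ge\frac{\sigma_0}{2\sigma_l^2}.\tag{14}$$
For $l=0$, this follows from $x_\varnothing\ge1/2$.

Given $\omega_{l-1}$, some $g\in\Gamma$ satisfies $|M^g_{\omega_{l-1}}|\ge|M_{\omega_{l-1}}|/k>0$. In particular, $g$ does not occur in $\omega_{l-1}$. By (8),
$$\gamma|M^g_{\omega_{l-1}}|\ge\frac{\gamma\sigma_0}{2k\sigma_{l-1}^2}=\frac{\sigma_0}{\sigma_l}.$$
Set $\omega_l=\omega_{l-1}g$. Equations (12) and (13) give
$$\sigma_l|M_{\omega_l}|\ge\frac{\sigma_0}{\sigma_l}-\frac{\sigma_0}{2\sigma_l},$$
which proves (14).

The word $\omega_k$ contains $k$ distinct letters of $\Gamma$, and hence all of them. So $M^g_{\omega_k}=0$ for every $g\in\Gamma$, contradicting (14). ∎

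### F.3 From policies to vectors

*Proof of claim 3.* For a policy $\pi$, define
$$\psi(s)=\pi_2(+1\mid s)-\pi_2(-1\mid s),\qquad q=\Pr(a_2=0),\qquad\bar x=\mathbb E[\psi(s)\bar z].$$
Its values are
$$V_0^\pi=\frac{1-q+\sigma_0\bar x_\varnothing}2,\qquad V^\pi_{\omega,\pm}=\frac{1+q\pm\sigma_{|\omega|}\bar x_\omega}2 .$$
Every policy has $\bar x_\varnothing\le\mathbb E|\bar z_\varnothing|$. The policy $a=\operatorname{sign}z_\varnothing$ attains equality, and it is feasible by symmetry of the other coordinates. Hence $c_0=(1+\sigma_0\mathbb E|\bar z_\varnothing|)/2$.

Suppose ${\rm Err}(\pi)\le e:=\sigma_0/(16R)$. The reward bound gives $q\le2e$ and $\bar x_\varnothing\ge\mathbb E|\bar z_\varnothing|-2e/\sigma_0$. The constraint bounds then give $\sigma_{|\omega|}|\bar x_\omega|\le4e$. Multiplying by $R$ and using (9),
$$R\bar x_\varnothing\ge\mathbb E|z_\varnothing|-\frac1{16}-\frac18,\qquad R|\bar x_\omega|\le\frac{\sigma_0}{4\sigma_{|\omega|}}\quad(\omega\neq\varnothing).\tag{15}$$

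Now suppose that $\pi$ reads $k$ functions. The zero function carries no information, so we may take them to be $f_{\lambda^1},\dots,f_{\lambda^k}$. Let $P$ be the orthogonal projection onto the span of the vectors $y(\lambda^i)$.

On $\mathcal E$, each $\ell_{\lambda^i}$ is a function of $Pz$. There is therefore a measurable $\widetilde\psi$ with values in $[-1,1]$ such that $\psi(s)=\widetilde\psi(Pz)$ almost surely on $\mathcal E$. Define
$$x=\mathbb E[\widetilde\psi(Pz)\,z].$$
The vector $z-Pz$ is centred and independent of $Pz$. Consequently $x=Px$, so $x$ lies in the span of the $y(\lambda^i)$.

Since $R\bar x=\mathbb E[\widetilde\psi(Pz)z\mathbf 1_{\mathcal E}]$, (9) gives $\|x-R\bar x\|_\infty\le\sigma_0/16$. Using $\mathbb E|z_\varnothing|>0.79$ and $\sigma_l\le1$ in (15), we see that $x$ satisfies (12). This contradicts Lemma 2.

Every policy that reads $k$ functions therefore has error greater than $\sigma_0/(16R)$. Finally,
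$$\sigma_0\ge\frac{\epsilon_{\rm act}^{1-2^{-k}}}{8k},\qquad R=O\Big(\sqrt{k\log(2k/\epsilon_{\rm act})}\Big),$$
which gives the stated bound. ∎
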